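# CONCAVE LEAST SQUARES UNDER ADAPTIVE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous concave function $m$ on $[0,1]$ is observed with sub-Gaussian martingale difference errors at points $t_1,t_2,\dots$, each of which may depend on the earlier observations in any way. Let $m_n$ be the concave least squares estimator, let $\delta_n$ be the smaller of the two outermost gaps between distinct design points, and put $\Lambda_n=\log n+\log\log(e/\delta_n)$. We prove that, almost surely, every linear piece of $m_n$ is a piece of a concave function $g$ with $\sum_{k\le n}[g(t_k)-m(t_k)]^2=O(\Lambda_n)$.

Consequently $m_n$ is strongly consistent on $(0,1)$ if the number of observations in each interval grows faster than $\Lambda_n$. Growth of order $\Lambda_n$ does not suffice, whichever term dominates. In particular, the consistency theorem of Hanson and Pledger fails under adaptive sampling. For normal errors and polynomially bounded $1/\delta_n$ we also prove an optimality property. With high probability $m_n$ lies, up to $O(1/n)$, inside any given confidence band whose error probability over the concave functions is at most a sufficiently high power of $1/n$.

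*AMS subject classifications.* Primary 62G08; secondary 62G20, 62L05.

*Key words and phrases.* Concave regression, adaptive design, least squares, consistency, confidence band.

## 1. Introduction and summary

Hanson and Pledger [8] showed that the least squares estimator of a concave regression function is strongly consistent when the design is fixed in advance and every interval receives a positive fraction of it. In their closing remarks they sketch a design that misleads the estimator by waiting for a run of bad errors. An experimenter who sees the responses as they arrive does not have to wait. A firm that adjusts its price to past revenue, for example, chooses design points that depend on the earlier errors. This paper studies least squares under such sampling.

Let $T=[0,1]$, let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be $\sigma$-fields, and let $Y_k=m(t_k)+Z_k$ be $\mathcal F_k$-measurable.

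**(A1)** The function $m$ is continuous and concave on $T$. We write $R=\max m-\min m$.

**(A2)** The point $t_k\in T$ is $\mathcal F_{k-1}$-measurable.

**(A3)** For some $\sigma>0$ and all real $\theta$, $E[\exp(\theta Z_k)\mid\mathcal F_{k-1}]\le\exp(\theta^2\sigma^2/2)$.

Let $r_1<\dots<r_\nu$ be the distinct values among $t_1,\dots,t_n$. We consider only those $n$ for which $\nu\ge2$, and put

$$\delta_n=\min\{r_2-r_1,\ r_\nu-r_{\nu-1}\},\qquad \Lambda_n=\log n+\log\log(e/\delta_n).\tag{1.1}$$

Thus $\Lambda_n=O(\log n)$ unless an outermost gap is extremely small. The estimator $m_n$, defined in Section 2, is piecewise linear. A *segment* is a maximal interval on which it is linear. The letter $C$ denotes absolute constants, not always the same.

**THEOREM 1.** *Assume (A1)–(A3) and let $0<\alpha<1$. With probability at least $1-\alpha$ the following holds for all $n$ simultaneously. For every segment $J$ of $m_n$ there is a continuous concave function $g$ on $T$ such that $g=m_n$ on $J$ and*

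$$\sum_{k=1}^n[g(t_k)-m(t_k)]^2\le C\sigma^2\Big[\Lambda_n+\log\frac{1+R/\sigma}{\alpha}\Big].\tag{1.2}$$

*If the design is nonrandom, $\Lambda_n$ may be replaced by $\log n$.*

The sum in (1.2) with $m_n$ in place of $g$ is typically of order $n^{1/5}$. The theorem says that this large total error does not affect the estimate at any one place. Each value and each slope of $m_n$ also belongs to a concave function that is only logarithmically far from $m$ on the design actually used. No smoothness of $m$ and no regularity of the design are assumed.

The next theorem compares least squares with arbitrary competitors. By a *sampling rule* we mean that $t_k$ is a measurable function of $Y_1,\dots,Y_{k-1}$ and of an auxiliary random variable independent of the errors. We write $P_g$ for the law of the data when the regression function is $g$.

**THEOREM 2.** *Let the errors be independent $N(0,\sigma^2)$. Fix $n$, a number $\delta>0$, and a sampling rule that guarantees $\delta_n\ge\delta$. Let $L$ and $U$ be extended real functions on $T$, computed from the data available at time $n$, such that $P_g\{L\le g\le U\text{ on }T\}\ge1-\gamma$ for every continuous concave $g$. Then for every $m$ satisfying (A1) and every $0<\alpha<1$,*

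$$P_m\Big\{L-\frac\sigma n\le m_n\le U+\frac\sigma n\ \text{ on }T\Big\}\ \ge\ 1-\alpha-\gamma\Big[\frac{n(1+R/\sigma)}{\alpha\delta}\Big]^{C}.$$

Probabilities here are inner probabilities if necessary. When the band also covers $m$, the error $|m_n(t)-m(t)|$ is at most $U(t)-L(t)+\sigma/n$ at every $t$. So any pointwise accuracy that another method can certify with sufficiently small $\gamma$ is attained by least squares, without tuning and without knowledge of the sampling rule or of $\sigma$.

We turn to consistency. Let $N_n(I)=\#\{k\le n:t_k\in I\}$, where $I$ always denotes a subinterval of $T$ of positive length $|I|$. The conclusion of [8] is that

$$\limsup_n\max_{t\in T}[m_n(t)-m(t)]\le0,\qquad \max_{\kappa\le t\le1-\kappa}|m_n(t)-m(t)|\to0\quad(0<\kappa<\tfrac12).\tag{1.3}$$

**THEOREM 3.** *Assume (A1) and (A2).*

(a) *Under (A3), (1.3) holds almost surely on the event that $N_n(I)/\Lambda_n\to\infty$ for every $I$.*

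(b) *Instead of (A3), suppose that $E[Z_k\mid\mathcal F_{k-1}]=0$ and $P\{|Z_k|\ge y\mid\mathcal F_{k-1}\}\le P\{\zeta\ge y\}$ for all $k$ and $y$, where $\zeta\ge0$ and $E\zeta^2<\infty$. Then (1.3) holds almost surely on the event that $\liminf N_n(I)/n>0$ for every $I$ and $\log\log(e/\delta_n)=o(n)$. For a nonrandom design the last condition may be omitted.*

Part (b) contains the theorem of [8]. Both terms of $\Lambda_n$ are needed, and both have the right order. Say that a sampling rule *defeats* $m_n$ if there are nonrandom times $n_1<n_2<\cdots$ such that, almost surely, no subsequence of $\{m_{n_j}\}$ converges to $m$ uniformly on compact subsets of $(0,1)$. This excludes even locally uniform consistency in probability.

**THEOREM 4.** *Let $m\equiv0$ and let the errors be independent $N(0,1)$.*

(a) *For every $c>0$, $m_n$ is defeated by a rule for which $1/\delta_n=O(\log n)$ and $\liminf N_n(I)/\log n\ge c|I|$ for every $I$.*

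(b) *Let $u_0=0$, $u_n-u_{n-1}\in\{0,1\}$ and $u_n\to\infty$. Then $m_n$ is defeated by a rule for which $\log\log(e/\delta_n)=O(u_n)$ and $\liminf N_n(I)/u_n\ge|I|/2$ for every $I$.*

With $u_n=n$, the rule in (b) spreads half of its observations evenly over $T$, and least squares is nevertheless inconsistent in the interior.

The model for Theorems 3 and 4 is the work of Lai and Wei [9] on linear regression with adaptive regressors. They proved strong consistency when the smallest eigenvalue of the design matrix grows faster than the logarithm of the largest, and showed that equal orders do not suffice. Finite sample bounds for that model are in [1]. For general function classes, adaptive designs have been treated by bounding the total squared error through covering numbers [12]. Here such bounds would call for a power of $n$ observations in each interval.

For concave least squares, uniform rates [5] and pointwise limit laws [6] are known for regular nonadaptive designs, and global risk bounds for nonadaptive designs are in [2, 7]. A particular adaptive scheme for convex regression is studied in [14]. Measuring the difficulty of the problem by the nearby concave functions, as (1.2) does, follows Cai and Low [4]. We know of no earlier pointwise theory for concave least squares under general adaptive sampling.

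Testing the estimator against local perturbations is the method of [8, 6, 5], and it has been applied to other least squares estimators in [13, 15]. The proof in [8] also uses Brunk's strong law [3] for sums of errors taken in the order of their design points. That law fails here, because bisection can sort the errors by sign. This is the familiar obstruction to learning thresholds online [10, 11]. We therefore construct perturbations that are continuous and have a bounded number of parameters, and we give them a small sequential cover in the sense of [11].

Section 2 defines the estimators and Section 3 proves Theorem 1. Theorems 2, 3 and 4 are proved in Sections 4, 5 and 6. Section 5 also gives rates for $m_n$ and its derivative, and Section 7 contains some remarks.

## 2. The estimators

Identify a function $g$ with the vector $(g(t_1),\dots,g(t_n))$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The concave functions form a closed convex cone in $\mathbb R^n$. The projection of $Y=(Y_1,\dots,Y_n)$ onto this cone determines $m_n(r_1),\dots,m_n(r_\nu)$. As in [8], we interpolate these values linearly and continue the first and last pieces to the ends of $T$.

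The projection satisfies

$$\langle Y-m_n,\,g-m_n\rangle\le0\qquad\text{for every concave }g.\tag{2.1}$$

It is also a contraction, so that

$$\|m_n-m\|\le\|Z\|.\tag{2.2}$$

Rescaling and adding a constant, we may suppose in Sections 3 and 4 that $\sigma=1$ and $|m|\le R$. Call $V=(V_1,\dots,V_n)$ *predictable* if each $V_k$ is $\mathcal F_{k-1}$-measurable. For such $V$, (A3) gives $E\exp(-\theta\langle Z,V\rangle-\theta^2\|V\|^2/2)\le1$. Hence

$$P\{-\langle Z,V\rangle>\theta\|V\|^2/2+x/\theta\}\le e^{-x}\qquad(\theta,x>0).\tag{2.3}$$

## 3. Proof of the main theorem

The first four lemmas are deterministic. Fix $n$ and the data, and write $f=m_n$ and $T_n=[r_1,r_\nu]$. Let $B$ be a bound for $|m|$ on $T$ and for $|f|$ on $T_n$.

The *nodes* are $r_1$, $r_\nu$ and the points where the slope of $f$ changes. A *fitted line* is a line that agrees with $f$ on a segment. A line is *tame* if it is at least $-B$ on $T_n$. Every fitted line majorizes $f$ and is therefore tame.

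**LEMMA 1.** *Let $h$ be continuous on $T_n$ and concave between any two consecutive nodes. Suppose that $h$ lies between $0$ and $m-f$ at every point. Then $\|h\|^2\le-\langle Z,h\rangle$.*

PROOF. For small $\theta>0$ the values of $f+\theta h$ at $r_1,\dots,r_\nu$ are those of a concave function. Indeed, at an interior node the concavity inequality for $f$ is strict, and at any other interior $r_j$ it is satisfied by both $f$ and $h$. By (2.1), $\langle Z+m-f,h\rangle\le0$. Finally, $(m-f)h\ge h^2$. ∎

The next lemma joins a point above the graph of $m$ to that graph. We also use its mirror image.

**LEMMA 2.** *Let $r_1\le v<r_\nu$ and $m(v)<y\le f(v)$. There are a point $z\in(v,r_\nu]$ and a tame line $\lambda$ through $(v,y)$ and $(z,m(z))$ such that $m\le\lambda\le f$ on $[v,z]$. Moreover, on $[z,r_\nu]$ the line $\lambda$ majorizes either $m$ or some fitted line.*

PROOF. Let $q$ be the first point of $(v,r_\nu]$ at which $f=m$, with $q=r_\nu$ if there is none. The ratio $[m(x)-y]/(x-v)$ tends to $-\infty$ as $x\downarrow v$, so it attains its maximum over $(v,q]$ at some $z$. Let $\lambda$ be the line through $(v,y)$ and $(z,m(z))$. Then $\lambda\ge m$ on $[v,q]$. Also $\lambda\le f$ at $v$ and at $z$, and hence between them.

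If $z<q$, the convex function $\lambda-m$ has a local minimum $0$ at $z$, so $\lambda\ge m$ everywhere. If $z=r_\nu$, the last assertion is trivial. If $z=q<r_\nu$, then $\lambda(z)=f(z)$ and $\lambda(v)\le f(v)$, so the slope of $\lambda$ is at least $f'(z+)$. On $[z,r_\nu]$, $\lambda$ then majorizes the fitted line just to the right of $z$.

In every case $\lambda(r_\nu)\ge-B$. The convex function $\lambda-m$ is positive at $v$ and zero at $z$, so $\lambda(r_1)\ge m(r_1)$. Thus $\lambda$ is tame. ∎

We now construct one perturbation for each segment.

**LEMMA 3.** *Let $a<b$ be consecutive nodes and let $\ell$ be the fitted line on $[a,b]$. There is a continuous function $\psi$ on $T_n$, equal to $\ell$ on $[a,b]$, with the following properties.*

(i) *$T_n$ can be divided into at most seven intervals, on each of which $\psi$ equals $m$ or a tame line.*

(ii) *$\psi$ lies between $f$ and $m$, and $m-\psi$ is concave between any two consecutive nodes.*

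(iii) *If $m>\ell$ somewhere in $[a,b]$, then $(m-\ell)^+\le|m-\psi|$ on $T_n$.*

(iv) *If $b<r_\nu$ and $f(b)>m(b)$, then $\psi=\lambda$ on $[b,z]$, where $\lambda$ and $z$ come from Lemma 2 with $v=b$ and $y=f(b)$. The corresponding statement holds at $a$.*

PROOF. We define $\psi$ to the right of $b$; the left side is symmetric.

Suppose that $\psi$ has been defined up to a node $v$, and that $y=\psi(v)$ satisfies either $y=m(v)$ or $m(v)<y\le f(v)$. We *finish from* $v$ as follows. If $v=r_\nu$, there is nothing to do. Otherwise, if $y=m(v)$, put $\psi=m$ on $[v,r_\nu]$. If $y>m(v)$, take $\lambda$ and $z$ from Lemma 2, and put $\psi=\lambda$ on $[v,z]$ and $\psi=m$ on $[z,r_\nu]$.

On $[v,r_\nu]$ the resulting function lies between $f$ and $m$. Also $\psi-m$ is convex there. In the last case this is because it is convex and nonnegative on $[v,z]$ and vanishes from $z$ on.

*Case 1: $f(b)\ge m(b)$.* Finish from $b$. This gives (ii) and (iv). Under the hypothesis of (iii), the concave function $m-\ell$ is positive somewhere in $[a,b]$ and nonpositive at $b$. It therefore stays nonpositive beyond $b$, which gives (iii).

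*Case 2: $f(b)<m(b)$.* Let $c\ge b$ be the last node at which $\ell<m$, and put $\psi=\ell$ on $[b,c]$. On that interval $f\le\ell\le m$. If $c=r_\nu$ we are done.

Otherwise let $v$ be the next node. Put $w=v$ if $f(v)\le m(v)$. If $f(v)>m(v)$, let $w$ be a point of $(c,v)$ at which $f=m$. In both cases

$$f(c)\le\ell(c)<m(c),\qquad f(w)\le m(w)\le\ell(w).\tag{3.1}$$

Let $\mu$ be the line through $(c,\ell(c))$ and $(w,m(w))$, and put $\psi=\mu$ on $[c,v]$.

Since $f$ is linear on $[c,v]$, (3.1) gives $f\le\mu\le\min(m,\ell)$ on $[c,w]$. By the concavity of $m$, both $\mu$ and $\ell$ majorize $m$ to the right of $w$. If $w<v$, the linear function $f-\mu$ on $[c,v]$ is nonpositive at $c$ and zero at $w$, so $m\le\mu\le f$ on $[w,v]$. We may therefore finish from $v$, and (ii) and (iii) follow.

The line $\mu$ is tame. We have just seen that $\mu(r_\nu)\ge m(r_\nu)$. Also $\mu-\ell$ is zero at $c$ and nonpositive at $w$, so $\mu(r_1)\ge\ell(r_1)$.

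Each side adds at most three intervals to the one on which $\psi=\ell$. This proves (i). ∎

Let $\Delta$ be the largest value of $\|m-\psi\|^2$ among the functions of Lemma 3, one for each segment.

**LEMMA 4.** *For every segment $J$ there is a continuous concave function $g$ on $T$ with $g=f$ on $J$ and $\|g-m\|^2\le3\Delta$. Moreover, $T$ can be divided into at most nine intervals, on each of which $g$ equals $m$ or a line of slope at most $2B/\delta_n$ in absolute value.*

PROOF. We first show that

$$\|(m-\ell)^+\|^2\le\Delta\qquad\text{for every fitted line }\ell.\tag{3.2}$$

Let $\ell$ belong to the consecutive nodes $a<b$. If $m>\ell$ somewhere in $[a,b]$, apply Lemma 3(iii). Otherwise the interval $\{x\in T_n:m(x)>\ell(x)\}$ is empty or lies on one side of $[a,b]$. Suppose that it lies on the right and has left endpoint $p$. Let $\ell'$ be the fitted line just to the right of $p$. Then $\ell'\le\ell$ on $[p,r_\nu]$. So $(m-\ell)^+\le(m-\ell')^+$ on $T_n$, and the first case applies to $\ell'$.

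Now let $[a,b]=J\cap T_n$, and put $g=\ell$ on $[a,b]$. On $[b,1]$ define $g$ as follows.

- If $b=r_\nu$, put $g=\ell$.
- If $b<r_\nu$ and $f(b)\le m(b)$, put $g=\min(\ell,m)$.
- Otherwise take $\lambda$ and $z$ from Lemma 3(iv). Put $g=\lambda$ on $[b,z]$ and $g=\min(\lambda,m)$ on $[z,1]$.

In each case $g$ is continuous and concave on $[b,1]$, is at most $\ell$ there, and equals $\ell$ at $b$. Define $g$ symmetrically on $[0,a]$. Then $g$ is concave on $T$ and agrees with $f$ on $J$.

On $[a,b]$, and in the third case on $[b,z]$, we have $g=\psi$. On the rest of $[b,r_\nu]$ we have $|g-m|\le(m-\ell')^+$ for a single fitted line $\ell'$; in the third case this is the last assertion of Lemma 2. The same holds on the left. By (3.2), $\|g-m\|^2\le3\Delta$.

Each side adds at most four intervals. The slopes of $f$ lie between its first and last slopes, which are at most $2B/\delta_n$ in absolute value. The line $\lambda$ obeys the same bound, since it is tame and is at most $B$ at the point $b\in[r_2,r_{\nu-1}]$. ∎

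It remains to bound $\Delta$. The functions $m-\psi$ depend on all the data, so we approximate them by predictable sequences. Write $[x]_p^q=\min\{\max(x,p),q\}$ for $p\le q$.

**LEMMA 5.** *Fix integers $n,D\ge2$ and a number $B\ge\max(n,R)$. There is a fixed family $\mathcal V$ of at most $(BD)^C$ predictable sequences with the following property. Whenever $\delta_n\ge2^{-D}$, and $\psi$ is a continuous function on $T_n$ satisfying $|\psi|\le B$ and Lemma 3(i), some $V\in\mathcal V$ satisfies*

$$\max_{k\le n}|V_k-(m-\psi)(t_k)|\le C/B.$$

*For a nonrandom design, $B^C$ sequences suffice and no condition on $\delta_n$ is needed.*

PROOF. Let $[p_i,q_i]$ be the intervals on which $\psi$ is a tame line $\lambda_i$. Summing increments and using continuity gives

$$(m-\psi)(x)=c_0+\sum_i\big\{m([x]_{p_i}^{q_i})-\lambda_i([x]_{p_i}^{q_i})\big\},\qquad|c_0|\le16B.\tag{3.3}$$

There are at most seven summands, so it suffices to approximate each kind of term separately. The constant $c_0$ is rounded to a multiple of $1/B$.

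The total variation of $m$ is at most $4B$. We can therefore fix a partition of $T$ into at most $CB^2$ cells, on each of which $m$ varies by at most $1/B$. Moving $p$ and $q$ to the left ends of their cells changes $m([x]_p^q)$ by at most $1/B$, uniformly in $x$.

Next, let $\lambda$ be tame with $|\lambda|\le B$ on $[p,q]$. Then

$$\lambda([x]_p^q)=[B-\phi(x)]_y^{y'},\qquad\phi=(B-\lambda)^+,$$

where $y\le y'$ are the values of $\lambda$ at $p$ and $q$. We round $y$ and $y'$ to multiples of $1/B$, and are left with $\phi$. By tameness, $0\le\phi\le2B$ on $T_n$. We may suppose that $\phi(r_1)>0$ and that $\lambda$ has slope $S\ge0$. (Negative slopes are treated symmetrically, and $\phi\equiv0$ needs no approximation.) Then

$$\phi(x)=(\phi(r_1)-S(x-r_1))^+.$$

If $S>2^{D+1}B$, replacing $S$ by $2^{D+1}B$ changes no value at a design point, because both functions vanish from $r_2$ on. So we may assume that $S\le2^{D+1}B$.

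Let $j$ be the *first time* at which $\phi(t_j)>0$, and put $A=\phi(t_j)$. Then $\phi(x)=(A-S(x-t_j))^+$. Round $A$ down to a multiple $A'$ of $1/B$. Round $S$ up to the nearest number $S'$ of the form $B^{-1}(1+B^{-2})^i$ with $i\ge0$ an integer. Define

$$W_k=0\quad(k<j),\qquad W_k=(A'-S'(t_k-t_j))^+\quad(k\ge j).$$

For each fixed triple $(j,A',S')$ this sequence is predictable. The number of triples is at most $n\cdot CB^2\cdot CB^2(D+\log B)\le(BD)^C$.

If $k<j$, then $W_k=\phi(t_k)=0$. If $k\ge j$ and $\phi(t_k)=0$, then $t_k>t_j$, and the directions of rounding give $W_k=0$. If $\phi(t_k)>0$, then $S|t_k-t_j|=|\phi(t_k)-\phi(t_j)|\le2B$, and so

$$|W_k-\phi(t_k)|\le B^{-1}+(B^{-1}+SB^{-2})|t_k-t_j|\le4/B.$$

This proves the first assertion.

For a nonrandom design, the values $\phi(t_k)$ are determined by the last $r_i$ at which $\phi>0$, together with $\phi(r_1)$ and $\phi(r_i)$. Rounding these two values to multiples of $1/B$ gives a family of size at most $CnB^4$. ∎

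PROOF OF THEOREM 1. By (A3), $E|Z_k|\le1$. Hence, with probability at least $1-\alpha/2$, we have $|Z_k|\le4k^2/\alpha$ for all $k$. Put $B=B_n=R+4n^3/\alpha$. On this event $\sum_{k\le n}|Z_k|\le4n^3/\alpha$, and (2.2) gives $|m_n|\le B$ on $T_n$.

For $n,D\ge2$ let $\mathcal V_{n,D}$ be the family of Lemma 5, and put

$$x_{n,D}=\log\big(2n^2D^2\,\#\mathcal V_{n,D}/\alpha\big)\le C\log(B_nD).$$

Apply (2.3) with $\theta=\frac12$ and sum over all the families. With probability at least $1-\alpha/2$,

$$-\langle Z,V\rangle\le\tfrac14\|V\|^2+2x_{n,D}\qquad\text{for all }n,D\ge2\text{ and }V\in\mathcal V_{n,D}.\tag{3.4}$$

Work on the intersection of the two events. Fix $n$, and let $D$ be the least integer at least $2$ with $2^{-D}\le\delta_n$. Then $D\le2\log(e/\delta_n)$. Let $h=m-\psi$ come from Lemma 3, and let $V$ approximate it as in Lemma 5. Then $|\langle Z,V-h\rangle|\le C$ and $\|V-h\|^2\le C$. Lemma 1 and (3.4) give

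$$\|h\|^2\le-\langle Z,V\rangle+C\le\tfrac12\|h\|^2+2x_{n,D}+C.$$

Therefore

$$\Delta\le C\log(B_nD)\le C\big[\Lambda_n+\log((1+R)/\alpha)\big],$$

and Lemma 4 yields (1.2). For a nonrandom design, use the second family of Lemma 5 and omit $D$. ∎

## 4. Confidence bands

The idea is a change of measure. The functions of Lemma 4 are too close to $m$ to be reliably rejected, and there are effectively only polynomially many of them.

PROOF OF THEOREM 2. Put $Q=n(1+R)/(\alpha\delta)\ge2$ and $B=R+8n^3/\alpha$. Let $\mathcal G$ be the set of continuous concave functions on $T$ with the following two properties:

- they are at most $B$ in absolute value at some point;
- on each of at most nine intervals covering $T$, they equal $m$ or a line of slope at most $2B/\delta$ in absolute value.

By the proof of Theorem 1, the following holds with $P_m$-probability at least $1-\alpha/2$. On each segment, $m_n$ agrees with some $g\in\mathcal G$ satisfying $\|g-m\|^2\le C\log Q$.

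As in (3.3), a member of $\mathcal G$ is the sum of a constant, bounded by $CB/\delta$, and at most nine terms of the form $m([x]_p^q)$ or $S[x]_p^q$ with $|S|\le2B/\delta$. Round the constant and the slopes to multiples of $1/(Cn)$. Round the endpoints to a partition on whose cells both $m(x)$ and $2Bx/\delta$ vary by at most $1/(Cn)$. This covers $\mathcal G$ by at most $Q^C$ balls of radius $1/(2n)$ in the uniform norm. Choosing a member of $\mathcal G$ from each ball that meets it, we obtain a nonrandom set $\mathcal G_0\subset\mathcal G$ of size at most $Q^C$, with every member of $\mathcal G$ within $1/n$ of one of its elements.

The likelihood ratio of $P_g$ to $P_m$ at time $n$ is

$$\Gamma_g=\exp\big(\langle Z,g-m\rangle-\tfrac12\|g-m\|^2\big).$$

For fixed $g$ the sequence $g(t_k)-m(t_k)$ is predictable. By (2.3) with $\theta=1$, with $P_m$-probability at least $1-\alpha/2$,

$$\Gamma_g\ge\frac{\alpha}{2\,\#\mathcal G_0}\exp(-\|g-m\|^2)\qquad\text{for all }g\in\mathcal G_0 .$$

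If $g_0$ is uniformly within $1/n$ of $g$, then $\|g_0-m\|^2\le2\|g-m\|^2+2/n$. Hence there is an absolute constant $C_1$ such that, on the two events together, $m_n$ is on each segment within $1/n$ of some $g_0\in\mathcal G_0$ with $\Gamma_{g_0}\ge Q^{-C_1}$.

For each fixed $g_0$,

$$P_m\{\text{the band fails to contain }g_0,\ \Gamma_{g_0}\ge Q^{-C_1}\}\le Q^{C_1}P_{g_0}\{\text{the band fails to contain }g_0\}\le Q^{C_1}\gamma .$$

Summing over $\mathcal G_0$ completes the proof. ∎

## 5. Consistency, rates and derivatives

**LEMMA 6.** *Given $\varepsilon>0$ and $0<\kappa<\frac12$, there are $\eta>0$ and closed intervals $I_1,\dots,I_M\subset(0,1)$ of positive length with the following property. If a concave function $g$ is within $\eta$ of $m$ at some point of each $I_j$, then $g\le m+\varepsilon$ on $T$ and $g\ge m-\varepsilon$ on $[\kappa,1-\kappa]$.*

PROOF. Put $\eta=\varepsilon/11$, $\rho=1/(2M+1)$ and $I_j=[(2j-1)\rho,2j\rho]$. Take $M\ge3$ so large that $2\rho\le\kappa$ and $m$ varies by at most $\eta$ on intervals of length $6\rho$. Let $x_j\in I_j$ be the given points. Consecutive ones are between $\rho$ and $3\rho$ apart.

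A point $t\in[\kappa,1-\kappa]$ lies between two consecutive $x_j$, so $g(t)\ge m(t)-2\eta$. Any $t\in T$ has two consecutive points $x,x'$ on one side of it, with the nearer one $x$ within $3\rho$ of $t$. By concavity,

$$g(t)\le g(x)+3|g(x)-g(x')|\le m(t)+11\eta.\qquad∎$$

PROOF OF THEOREM 3. (a) Apply Theorem 1 with $\alpha=1/2,1/3,\dots$. Almost surely, the functions $g$ attached to the segments satisfy $\|g-m\|^2=O(\Lambda_n)$, uniformly over segments. On the stated event, for large $n$,

$$\|g-m\|^2<\eta^2\min_jN_n(I_j).$$

Each such $g$ is then within $\eta$ of $m$ at a design point of every $I_j$, so Lemma 6 applies to it. Since $m_n$ agrees at each point with one of these functions, (1.3) follows. For a nonrandom design the same argument works with $\log n$ in place of $\Lambda_n$.

(b) For a positive integer $K$, let $Z_k'$ be $Z_k1\{|Z_k|\le K\}$ minus its conditional mean given $\mathcal F_{k-1}$. By Hoeffding's lemma, $Z_k'$ satisfies (A3) with $\sigma=K$. Let $m_n^K$ be the estimator computed from $m(t_k)+Z_k'$ at the same design points. By (a), $m_n^K$ satisfies (1.3) almost surely on the stated event.

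Put $X_k=Z_k^21\{|Z_k|>K\}$ and $e_K=E[\zeta^21\{\zeta>K\}]$. The tail assumption gives

$$E[X_k\mid\mathcal F_{k-1}]\le e_K,\qquad\sum_k P\{X_k>k\}<\infty,\qquad\sum_k k^{-2}E\min(X_k,k)^2<\infty .$$

The Borel–Cantelli lemma and the strong law for square integrable martingales now show that $\limsup n^{-1}\sum_{k\le n}X_k\le e_K$ almost surely. Since $(Z_k-Z_k')^2\le2X_k+2e_K$ and projection is a contraction,

$$\limsup n^{-1}\|m_n-m_n^K\|^2\le4e_K\qquad\text{almost surely, for every }K.$$

Given $\varepsilon$, $\kappa$ and a sample point, choose $K$ so that $4e_K<(\eta/2)^2\min_j\liminf N_n(I_j)/n$. For large $n$, $m_n$ is then within $\eta/2$ of $m_n^K$ at a design point of each $I_j$, and hence within $\eta$ of $m$ there. Apply Lemma 6 to $m_n$. ∎

Theorem 1 controls slopes as well as values.

**COROLLARY 1.** *Assume (A1)–(A3) and let $1\le s\le2$. Suppose that $m$ is Lipschitz if $s=1$, and that $m'$ is Hölder continuous of order $s-1$ if $s>1$. Let $u_n>0$ and put $\rho_n=(\Lambda_n/u_n)^{1/(2s+1)}$. Consider the event that $\rho_n\to0$ and that, for all large $n$, $N_n(I)\ge u_n\rho_n$ for every $I$ of length $\rho_n$. Almost surely on this event, for each $0<\kappa<\frac12$,*

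$$\max_{\kappa\le t\le1-\kappa}|m_n(t)-m(t)|=O(\rho_n^s),$$

*and, if $s>1$,*

$$\sup_{\kappa\le t\le1-\kappa}|m_n'(t\pm)-m'(t)|=O(\rho_n^{s-1}).$$

PROOF. Write $\rho=\rho_n$, and let $g$ be attached to a segment containing $t$. Every interval of length $\rho$ contains a point at which

$$(g-m)^2=O\big(\Lambda_n/(u_n\rho)\big)=O(\rho^{2s}).$$

Choose such a point in each of $[t-4\rho,t-3\rho]$, $[t-2\rho,t-\rho]$, $[t+\rho,t+2\rho]$ and $[t+3\rho,t+4\rho]$.

Subtract from $g$ the tangent line of $m$ at $t$, or the constant $m(t)$ if $s=1$. The difference is concave and is $O(\rho^s)$ at the four points. Between the two inner points its slopes lie between those of the two outer chords, so they are $O(\rho^{s-1})$. Its value at $t$ is therefore $O(\rho^s)$. All these bounds are uniform in $t$. ∎

Suppose that a fixed fraction of the design is spread evenly and that $\Lambda_n=O(\log n)$. Corollary 1 then gives the rate $(\log n/n)^{s/(2s+1)}$ of [5], however the remaining points are chosen.

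## 6. Two rules that defeat least squares

Both rules *explore* by running through the sequence $\frac12,\frac14,\frac34,\frac18,\frac58,\frac38,\frac78,\dots$ of van der Corput. This sequence is equidistributed, and its first $i$ terms are multiples of $2^{-p}$ for some $p$ with $2^p\le2i$. Since $m\equiv0$, we have $Y_k=Z_k$.

PROOF OF THEOREM 4(a). The rule is a block version of the example of Lai and Wei [9]. Fix an integer $K\ge c\log16$. Stage $j=1,2,\dots$ consists of $K$ exploration points followed by $16^j$ observations at a point $x_j$. Let $4^j\xi_j$ be the sum of these $16^j$ observations, so that the $\xi_j$ are independent $N(0,1)$. Put

$$x_1=\tfrac12,\qquad x_{j+1}=x_j-\tfrac12\,4^{-j}\operatorname{sgn}\xi_j .$$

Then $x_j\in[\frac13,\frac23]$, and for $j<q$,

$$\tfrac13\,4^{-j}\le(x_j-x_q)\operatorname{sgn}\xi_j\le4^{-j}.\tag{6.1}$$

During stage $q$ we have $\log n\sim q\log16$. For large $q$ the outermost gaps lie between exploration points. This gives the stated bounds on $N_n(I)$ and $\delta_n$.

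Let $n=n_q$ be the end of stage $q$, and put $h(t)=t-x_q$. Since $m_n\pm h$ is concave, (2.1) gives $\langle m_n,h\rangle=\langle Z,h\rangle$. By the strong law, the exploration points contribute $o(q)$ to $\langle Z,h\rangle$. By (6.1), almost surely for large $q$,

$$\langle m_n,h\rangle\ge\tfrac13\sum_{j<q}|\xi_j|-o(q)\ge q/4,\tag{6.2}$$

because $E|\xi_j|=\sqrt{2/\pi}>3/4$.

Taking $g=0$ in (2.1) gives $\|m_n\|^2\le\langle Z,m_n\rangle$. The Cauchy–Schwarz inequality then bounds $\|m_n\|^2$ by $\sum_{j\le q}\xi_j^2$ plus the sum of the squared exploration errors. Hence $\|m_n\|^2=O(q)$ almost surely.

Suppose that $m_n\to0$ uniformly on compact subsets of $(0,1)$ along a subsequence of $\{n_q\}$. By concavity, the Lipschitz constant $\epsilon_n$ of $m_n$ on $[\frac13,\frac23]$ tends to $0$ along it. The blocks contribute to $\langle m_n,h\rangle$ at most

$$\sum_{j<q}4^j\big(|m_n(x_q)|+\epsilon_n4^{-j}\big)\le4^q|m_n(x_q)|+q\epsilon_n\le\|m_n\|+q\epsilon_n=o(q).$$

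The exploration points in $[\kappa,1-\kappa]$ contribute $o(q)$. The others number $(2\kappa+o(1))Kq$, so by the Cauchy–Schwarz inequality they contribute $O(\sqrt\kappa\,q)$. Since $\kappa$ is arbitrary, this contradicts (6.2). ∎

PROOF OF THEOREM 4(b). Call $k$ *active* if $u_k>u_{k-1}$. At inactive times put $t_k=0$. At the active times the rule alternates between exploring and searching, beginning with exploration. Thus $\liminf N_n(I)/u_n\ge|I|/2$.

The search is organized in rounds of lengths $M=2,4,8,\dots$. A round of length $M$ starts from the integers $i^-=2^M$ and $i^+=2^{M+1}$. At each of its $M$ steps it observes at the point $2^{-i}$, where $i=(i^-+i^+)/2$. If the observation is positive, $i^-$ is replaced by $i$. Otherwise $i^+$ is replaced by $i$.

During this round every design point is a multiple of $2^{-2^{M+1}}$, and $u_n\ge2(M-2)$. Hence $\log\log(e/\delta_n)=O(u_n)$.

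Let $n$ be the end of the round, when $i^+=i^-+1$. Consider the concave function

$$h(t)=\min\{2^{i^-}t,\,1\}.$$

It vanishes at the inactive points. It equals $1$ at all exploration points so far, at the search points of earlier rounds, and at those points of the present round whose errors are positive. The other points of the present round have distinct exponents greater than $i^-$, so their values of $h$ sum to at most $1$.

The search times and exploration times are nonrandom. The strong law therefore gives, almost surely,

$$\langle Z,h\rangle=M/\sqrt{2\pi}+o(M).$$

There have been at most $4M$ active times. Since $m_n+h$ is concave, (2.1) gives

$$\langle Z,h\rangle\le\langle m_n,h\rangle\le4M\max_{t\in T}m_n^+(t).$$

Along the ends of the rounds we thus have, almost surely,

$$\liminf\,\max_{t\in T}m_n(t)\ge\frac1{4\sqrt{2\pi}}.\tag{6.3}$$

By Lemma 6, no subsequence can converge to $0$ uniformly on compact subsets of $(0,1)$. ∎

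## 7. Concluding remarks

Hanson and Pledger point out that a concave curve may be bent sharply downward but not upward, and they suggest only examples in which the estimator is too small. The second rule above turns this freedom into an error of the opposite sign. It collects the negative errors in a place where a steep downward bend keeps them from restraining the fit. The positive errors that remain then lift the curve, as (6.3) shows. For $u_n=n$ this requires doubly exponentially small gaps. It cannot happen if the design up to time $n$ lies on a grid of mesh $\exp(-n^c)$ for a fixed $c$, since then $\Lambda_n=O(\log n)$.

The estimator itself may drive the design. Suppose that we explore as in Section 6 at nonrandom times, including times $1$ and $2$, and that the number of these times up to $n$ grows faster than $\log n$. At every other time $n+1$ we return to a design point at which $m_n$ is largest. Then $\Lambda_n=O(\log n)$, so (1.3) holds almost surely under (A1)–(A3). Along the latter times, for each dyadic $x\in(0,1)$,

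$$m(t_{n+1})\ge m_n(t_{n+1})-o(1)\ge m_n(x)-o(1)\to m(x).$$

Hence $m(t_{n+1})\to\max m$ along those times. It is the one-sided bound in (1.3), valid up to the ends of $T$, that gives the first inequality.

The condition of Theorem 3(a) is sharp as a growth rate for the class of all sampling rules. We do not claim that it is necessary for each individual rule. Theorem 2 requires $\gamma$ to be polynomially small and says nothing about bands of a fixed level. The logarithmic bounds use (A3), and for heavier tails we have proved only Theorem 3(b). Finally, Lemmas 2–4 depend on the ordering of the real line, so the results are confined to one covariate.
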